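# Small networks tolerate label noise that defeats wide networks under every loss function

Claude

*Autonomous unpublished manuscript*

## Abstract

When many training labels are wrong, smaller neural networks have been observed to generalize better than larger ones. It is natural to hope that a better loss function or better-tuned weight decay would remove this effect. We prove that for two-layer ReLU networks trained to global optimality, neither can. On a high-dimensional XOR problem we determine an exact critical noise level. Below it, networks of every width learn the target with the square loss. Above it, narrow networks still learn the target, but wide networks have test margin error bounded away from zero for every weight decay and every loss function. The loss may be nonconvex, discontinuous, or chosen after seeing the data. We obtain the same transition, up to a constant factor, for a single-index target with standard Gaussian inputs. The proofs rest on a transport inequality that all wide minimizers satisfy and in which the loss does not appear.

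## 1 Introduction

A common view in modern machine learning is that extra parameters do no harm once regularization is tuned. For several linear and random feature models this view has theoretical support [16, 19]. It suggests using the largest affordable network and controlling overfitting through the training objective.

Label noise challenges this advice. Xue, Whitecross and Mirzasoleiman [23] found that under heavy noise the test loss eventually rises with width, even when robust training methods are used. They explained the rise in a linear random feature model with a fixed ridge parameter, and expected that stronger robust methods would let large networks recover their advantage. This leaves a basic question: *is the superiority of small networks a defect of current objectives, or can it survive every choice of loss and weight decay?*

We show that it can survive. Our contributions are the following:

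- For two-layer ReLU networks on XOR data, we find the exact noise level at which width becomes harmful. No loss function moves this threshold, and the square loss attains it (Theorem 1).
- Beyond the threshold, wide networks trained with any convex loss ignore the signal altogether. Two neurons still learn it.
- The separation for all losses also holds for standard Gaussian inputs, so it is not an effect of feature scaling (Theorem 2).
- We identify the mechanism. The norm of a wide minimizer is bounded by the Wasserstein distance between its outputs on the two observed classes, whatever the loss.

Thus limiting width can provide a robustness that loss design cannot.

## 2 Related Work

**Width and tuned regularization.** Optimal ridge regularization makes the risk monotone in model size in the settings of [16, 19]. Girardin et al. [8] derive replica predictions for quadratic networks, in which tuned weight decay and tuned width achieve the same exponents. Our results show that for ReLU networks the two forms of capacity control can differ completely.

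**Robust losses.** Random label noise can defeat every convex potential for linear classifiers [12]. Symmetric losses [7, 21] and loss correction [18] restore noise tolerance at the population level. In experiments, robust losses can still underfit [13] or overfit [17]. We know of no earlier result separating wide from narrow networks for all loss functions.

**Memorization versus feature learning.** The closest results concern clean labels. Ardeshir, Hsu and Sanford [2] show that minimum-norm interpolation learns parities suboptimally. Glasgow et al. [9] find a signal-strength threshold for near-max-margin networks on the XOR model of [22], when the dimension exceeds the sample size. Comparing the norm of the target with that of a memorizing network is central to both works. We need this comparison for objectives that do not force interpolation, in a regime where narrow networks cannot memorize.

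**Spin glasses and memorization.** Bubeck et al. [4] determine the weight needed for memorization up to logarithmic factors. Links between fitting random labels and spin glasses appear in [1, 15]. We obtain the exact constant by combining the formula of Chen and Sen [6] with an adaptation of Subag's Hessian ascent [20].

## 3 Label Noise Can Make Width Harmful Under Every Loss

We observe $n=\lfloor\psi d\rfloor$ independent examples $(x_i,y_i)$. The observed label $y$ equals the clean label $y^*\in\{\pm1\}$ with probability $\delta$, and is otherwise a uniform random sign. The noise level is therefore $1-\delta$. A network of width $m$ is
$$f(x)=c+\sum_{j=1}^m a_j(\theta_j\cdot x+b_j)_+ .$$
Given a loss $\ell:\mathbb R\times\{\pm1\}\to\mathbb R$ and $\lambda>0$, we write $\hat f$ for any global minimizer of
$$\frac1n\sum_{i=1}^n\ell(f(x_i),y_i)+\frac\lambda2\sum_{j=1}^m\left(a_j^2+|\theta_j|^2\right).\tag{1}$$
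The square loss is $\frac12(v-y)^2$.

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the inner product and norm of the empirical distribution. An arbitrary loss fixes no output scale, so we use the scale-free test margin error
$$\operatorname{err}_\gamma(f)=\mathbb P\big(y^*f(x)\le\gamma\|f\|_n\big).$$
It upper bounds the classification error. Define
$$\omega(q)=\frac1{2\pi\sqrt{1-q^2}},\qquad E_0=\int_0^1\sqrt{\omega(q)}\,dq\approx0.478,\qquad K=\frac{\sqrt\psi}{E_0}.$$
We will see that a network of norm about $K$ can memorize the labels.

A statement holds *asymptotically* if, for every sufficiently large $\psi$, its probability tends to one as $d\to\infty$. How large $\psi$ must be never depends on $\ell$, $\lambda$ or $m$, and one event covers all their choices.

### 3.1 An Exact Noise Threshold

In the *XOR model*, $x=(\tau s,z)$, where $s$ is uniform on $\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, $z\sim\mathcal N(0,I_d)$ is independent of $s$, and $y^*=s_1^2-s_2^2$. The two-neuron network $2|x_1|/\tau-1$ computes $y^*$ with norm $4/\tau$. We set $\tau=4\kappa/K$, so that $\kappa$ is the ratio of the cost of memorizing to the cost of the true rule.

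**Theorem 1.** *Fix $\kappa,\varepsilon>0$ and $\delta,\gamma\in(0,1]$. In the XOR model the following hold asymptotically.*

*(a) With the square loss and any $\lambda\le\tau^3$, $\operatorname{err}_{1/2}(\hat f)\le\varepsilon$ for all $2\le m\le\sqrt\psi$.*

*(b) If $\delta\kappa>1$, there is a $\lambda$ for which the square loss gives $\operatorname{err}_{1/2}(\hat f)\le\varepsilon$ for all $m\ge2$.*

*(c) If $\delta\kappa<1$, then for every $m\ge d$, every $\lambda>0$ and every loss,*
$$|\mathbb E\,y^*\hat f|\le\delta\kappa\,\mathbb E|\hat f|+\varepsilon\|\hat f\|_n,\qquad \operatorname{err}_\gamma(\hat f)\ge\frac{(1-\delta\kappa)\gamma}{12\kappa+2}-\varepsilon.\tag{2}$$

*(d) If in (c) the loss is convex in its first argument, then $\sup_{s,z}|\hat f(\tau s,z)-\hat f(0,z)|\le\varepsilon\|\hat f\|_n$.*

Take any $\kappa>1$. On clean data every width succeeds. Once the noise level exceeds $1-1/\kappa$, wide networks fail while narrow ones continue to succeed. Equivalently, the critical sample size for a wide network with the best possible loss is
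$$n=16E_0^2\,\frac{d}{\delta^2\tau^2}\approx3.66\,\frac{d}{\delta^2\tau^2}.$$

The first inequality in (2) has a direct interpretation. Weight each test point by the confidence $|\hat f(x)|$. Unless the test outputs are negligible compared with the training outputs, about a fraction $(1-\delta\kappa)/2$ or more of this weight falls on mistakes. For the square loss, (d) implies that the test MSE is asymptotically no better than that of the zero predictor.

The theorem covers MAE, generalized cross entropy, label smoothing and loss correction with estimated noise rates. It also covers objectives that discard examples above a loss threshold or minimize over pseudo-labels example by example, since these define a new function $\ell$.

### 3.2 Isotropic Inputs Do Not Help

In the *stripes model*, $x\sim\mathcal N(0,I_d)$. Divide the first axis into cells $[k\tau,(k+1)\tau)$, $k\in\mathbb Z$, and split each cell at its conditional median. Let $y^*=1$ on the right parts and $y^*=-1$ on the left parts. We set $\tau^2=\kappa/K$.

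**Theorem 2.** *Fix $\kappa,\varepsilon>0$ and $\delta,\gamma\in(0,1]$. In the stripes model the following hold asymptotically.*

*(a) With the square loss and any $\lambda\le\tau^3$, $\operatorname{err}_{1/2}(\hat f)\le\varepsilon$ for all $\psi^{1/3}\le m\le\sqrt\psi$.*

*(b) If $\delta\kappa$ exceeds a constant depending only on $\varepsilon$, the square loss with $\lambda=5/K$ gives $\operatorname{err}_{1/2}(\hat f)\le\varepsilon$ for all $m\ge\psi^{1/3}$.*

*(c) For every $m\ge d$, every $\lambda>0$ and every loss, either $\hat f=0$ or*
$$\operatorname{err}_\gamma(\hat f)\ge\frac13-\frac{\delta\kappa}{40\gamma}\min\left\{3,\frac{\mathbb E|\hat f|}{\|\hat f\|_n}\right\}-\varepsilon .$$

For large $\kappa$, wide networks succeed on clean data. They fail under every loss when $\delta\kappa$ is small, and narrow networks are again unaffected.

## 4 A Closer Look into Why the Loss Does Not Matter

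In both models, $x$ is a function of a uniform *pattern* $s$, which determines $y^*$, and an independent Gaussian *background* $\bar x$ with $|x-\bar x|\le\tau$.

- For XOR, $\bar x=(0,z)$.
- For stripes, $\bar x=z\sim\mathcal N(0,I_d)$ and $s=y^*$. If $z_1$ has conditional quantile $U$ in its cell, we obtain $x$ by moving $z_1$ to the quantile $(U+1_{s=1})/2$.

Let $x^+$ and $x^-$ share a background and have independent patterns from the two classes. Put $\Delta=\frac12(f(x^+)-f(x^-))$, so that $\mathbb E\Delta=\mathbb E\,y^*f$ and $\mathbb E|\Delta|\le\mathbb E|f|$.

Rescale the neurons so that $|\theta_j|=1$, absorbing constant neurons into $c$. Write $\theta_j=(u_j,w_j)$, where $u_j$ consists of the first two coordinates for XOR and the first coordinate for stripes. Set $e_j=|w_j|$ for XOR and $e_j=1-u_j^2/3$ for stripes. Define
$$M=\sum_j|a_j|,\qquad W=\sum_j|a_j|e_j,\qquad A=M-W.$$
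We call $M$ the norm of the network. The penalty in (1) is at least $\lambda M$, with equality after balancing the layers. Informally, $W$ is the norm available for fitting noise and $A$ is the norm spent on the signal.

**Lemma 3.** *For each $\varepsilon>0$, asymptotically some network of width at most $d$ and norm at most $(1+\varepsilon)K$ satisfies $f(x_i)=y_i$ for all $i$.*

**Lemma 4.** *Suppose a network of width at most $m$ and norm $K'$ interpolates the labels. Let $\nu_\pm$ be the empirical distributions of $\hat f(x_i)$ over the examples with $y_i=\pm1$. For every loss and every $\lambda>0$,*
$$M(\hat f)\le\tfrac12K'\,\mathcal W_1(\nu_+,\nu_-),$$
*where $\mathcal W_1$ is the Wasserstein distance.*

**Lemma 5.** *Fix $T\ge1$ and $\varepsilon>0$. Asymptotically, the following hold for all networks with $M\le2K$.*

*(i) For every 1-Lipschitz $\chi:\mathbb R\to[-T,T]$,*
$$\langle y,\chi(f)\rangle_n\le W/K+\delta\,\mathbb E\min(|\Delta|,T)+\varepsilon.$$

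*(ii) In the XOR model, if $\|f\|_n\le2$ then $|\langle y,f\rangle_n|\le W/K+\delta\kappa A/K+\varepsilon$.*

*(iii) For a fixed bounded function $F(v,s,y)$ that is 1-Lipschitz in $v$, the empirical and population means of $F(f(x),s,y)$ differ by at most $2W/K+\varepsilon$.*

Lemma 4 says that a wide minimizer must separate the observed classes at least as efficiently as the memorizing network does. Lemma 5 says that fitting noise can at best match this efficiency. The same constant $K$ appears in both, so $W$ cancels and we are left with $A/K\le\delta\,\mathbb E|\Delta|$, up to a small error. For XOR, correlating with the target requires $A/K\ge|\mathbb E\Delta|/\kappa$. Together these give the threshold $\delta\kappa=1$. A narrow network escapes because it cannot represent the memorizing network.

## 5 Discussion and Future Work

Width control can be necessary under label noise even when the loss is designed with full knowledge of the problem. A method that rescues wide networks in our models must go beyond minimizing (1), for example through early stopping, data augmentation, or a different penalty. Which of these suffice is open.

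Our results concern global minimizers of two-layer networks with unpenalized biases. The lower bound in Theorem 1 holds at every fixed positive margin, but it does not determine the signs of test outputs that are vanishingly small relative to the training outputs. It would be valuable to treat zero margin, deeper networks and gradient trajectories.

## A Theoretical Results

**Notation.** $G$ is a standard normal variable, $\sigma_i$ are independent uniform signs, and $Z$ is the matrix with rows $z_i$. Constants $C,c$ may depend on the fixed parameters but not on $\psi$ or $d$. Constants $C_\psi$ may also depend on $\psi$. Constants in $O(\varepsilon)$ depend only on $\kappa,\delta,\gamma$, and $o(1)$ refers to $d\to\infty$. With probability tending to one,
$$\|Z\|_{\rm op}\le3\sqrt n,\qquad \max_{i,j}|z_i\cdot z_j-d1_{i=j}|\le d^{0.6},\qquad \frac1n\sum_iy_i=o(1).\tag{3}$$
We use standard symmetrization, contraction, Gaussian comparison and concentration inequalities [11].

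### A.1 Correlation of One Neuron with Random Signs

Let $\phi_b(v)=(v+b)_+-\mathbb E(G+b)_+-\mathbb P(G>-b)v$. This function is 1-Lipschitz, and its Hermite expansion starts in degree two.

**Lemma 6.** *For each $\varepsilon>0$, asymptotically all unit $\theta\in\mathbb R^d$ and all $b\in\mathbb R$ satisfy*
$$|\langle\sigma,\phi_b(\theta\cdot z)\rangle_n|\le(1-u^2/3+\varepsilon)/K,$$
*where $u$ is the first coordinate of $\theta$.*

*Proof.* We use Theorem 1 of [6] in the following form. Let $\zeta$ be a polynomial with nonnegative coefficients, and let $\mathcal G$ be a centered Gaussian field on the unit sphere of $\mathbb R^d$ with covariance $\zeta(w\cdot w')$. Then
$$\lim_{d\to\infty}\frac{\mathbb E\max\mathcal G}{\sqrt d}=\inf_\Gamma\frac12\left[\zeta'(0)\Gamma(0)+\int_0^1\Big(\zeta''\Gamma+\frac1\Gamma\Big)\right].\tag{4}$$
The infimum is over positive, continuous, concave, nonincreasing functions on $[0,1]$. In [6] the linear term is a deterministic field of strength $\sqrt{\zeta'(0)}$, which gives the same limit by rotation invariance.

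*The Gaussian field.* Let $\xi_b(q)=\sum_{k\ge2}\beta_k^2q^k$ be the covariance of $\phi_b(G)$ and $\phi_b(G')$ when $G,G'$ have correlation $q$. Its second derivative is the joint density of $(G,G')$ at $(-b,-b)$, so
$$\xi_b''(q)=\omega(q)e^{-b^2/(1+q)}\le\omega(q).$$
By Sudakov–Fernique, degrees above $P$ contribute at most $(d\sum_{k>P}k\beta_k^2)^{1/2}$ to the expected maximum of the field with covariance $\xi_b$. Moreover,
$$\sum_{k>P}k\beta_k^2\le2\big(\xi_b'(1)-\xi_b'(1-1/P)\big)\le2\int_{1-1/P}^1\omega.$$
We may therefore replace $\xi_b$ by its truncation $\xi$ at a fixed degree, with error at most $\varepsilon\sqrt d$ uniformly in $b$.

On the subsphere with first coordinate $u\in(-1,1)$, the covariance is $\zeta(q)=\xi(u^2+(1-u^2)q)$. In (4) take
$$\Gamma(q)=\frac{\omega(u^2+(1-u^2)q)^{-1/2}}{1-u^2},$$
plus a positive constant tending to zero. This is admissible because $(1-q^2)^{1/4}$ is concave and decreasing. Since $\omega$ is increasing, the resulting bound is
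$$\frac{\int_0^{u^2}\omega}{2\sqrt{\omega(u^2)}}+\int_{u^2}^1\sqrt\omega\le E_0-\frac12\int_0^{u^2}\sqrt\omega\le E_0(1-u^2/3).$$
The convergence is uniform in $(u,b)$. Indeed, the coefficients of $\zeta$ range over a bounded set, and the normalized expected maximum is Lipschitz in their square roots, uniformly in $d$.

*Transfer to the sample.* Fix $(u,b)$ and a $1/\psi$-net $\mathcal T$ of the subsphere with $\log|\mathcal T|\le d\log(3\psi)$. Restricting to $\mathcal T$ changes the expected maximum of $\sum_i\sigma_i\phi_b(\theta\cdot z_i)$ by at most $3d$.

Following [5], let $\Phi(v)=\beta^{-1}\log\sum_{\theta\in\mathcal T}e^{\beta v_\theta}$ with $\beta=\psi^{-1/3}$. For $t\in[0,1]$, the third derivative of $\Phi(v+tX)$ in $t$ is bounded by
$$8\beta^2\langle|X|^3e^{|X|}\rangle\langle e^{|X|}\rangle,$$
where the brackets average coordinates with weights proportional to $e^{\beta v_\theta}$. If $X$ is independent of $v$ and has uniformly subgaussian coordinates, this has mean at most $C\beta^2$. Replace the $n$ summands one at a time by Gaussian vectors with the same covariance. The expected maximum changes by at most
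$$2\beta^{-1}\log|\mathcal T|+Cn\beta^2\le Cd\psi^{1/3}\log\psi,$$
which is less than $\varepsilon\sqrt{nd}$ for large $\psi$.

*Uniformity.* The maximum divided by $\sqrt{nd}$ is $d^{-1/2}$-Lipschitz in $Z$. Its mean over $Z$ is convex and $Cd^{-1/2}$-Lipschitz in $\sigma$. It therefore exceeds its mean by $\varepsilon$ with probability at most $Ce^{-cd}$. Take a union bound over a grid of mesh $1/n$ in $\arccos u$ and $b\in[-n,n]$, and extend by continuity using $|\partial_b\phi_b(v)|\le1+|v|$. For $|b|>n$, all sample values are exponentially small on (3). The symmetry $\sigma\mapsto-\sigma$ gives the absolute value. ∎

### A.2 Proof of Lemma 3

We use only the Gaussian coordinates that are independent of the labels. For stripes this replaces $d$ by $d-1$, which does not affect the argument. Choose $q_1<1$ with $\int_0^{q_1}\sqrt\omega\ge E_0-\varepsilon$. For $q\le q_1$ let
$$\Lambda_q(v)=\tfrac12\mathbb E|v+\sqrt{1-q}\,G|.$$
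Then $\partial_q\Lambda_q=-\Lambda_q''/2$, and $\Lambda_q''$ is the $\mathcal N(0,1-q)$ density. In particular $\mathbb E\Lambda_q''(\sqrt q\,G)^2=\omega(q)$ for $q\ge0$. Put $h=q_1/\lceil\psi\rceil$.

*Step 1: many ascent directions.* Define
$$H_q(w)=\frac1{\sqrt{nd}}\sum_iy_i\Lambda_q''(w\cdot z_i)(z_iz_i^\top-I).$$
We claim there is $c>0$ such that, asymptotically, for all $|w|\le2$ and $q\in\{0,h,\dots,q_1\}$, at least $N=\lfloor cd\rfloor$ eigenvalues of $H_q(w)$ exceed $2\|\Lambda_q''(w\cdot z)\|_n-2\varepsilon$.

First consider $H=(nd)^{-1/2}\sum_it_i(z_iz_i^\top-I)$ with deterministic weights $|t_i|\le C$. Along any subsequence on which their empirical law converges, the Marchenko–Pastur theorem [14] gives a limiting spectral law with mean zero and free cumulants $\psi^{1-k/2}\mathbb E t^k$, $k\ge2$. As $\psi\to\infty$ this converges, uniformly over bounded weight laws, to the semicircle law of radius $2(\mathbb Et^2)^{1/2}$.

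Let $R$ be the ramp from 0 at $2\|t\|_n-\varepsilon$ to 1 at $2\|t\|_n-\varepsilon/2$. For large $\psi$ and $d$, the median of $\operatorname{tr}R(H)$ is thus at least $3cd$, uniformly in $t$. On $\{\|Z\|_{\rm op}\le3\sqrt n\}$, the Hoffman–Wielandt inequality shows that this trace is $C$-Lipschitz in $Z$, as in [10]. Apply Gaussian concentration to a Lipschitz extension. The probability that $\|Z\|_{\rm op}\le3\sqrt n$ and the trace is below $2cd$ is then at most $e^{-c'd^2}$.

For fixed $w$, condition on $y$ and $Zw$ and apply this estimate to the compression of $H_q(w)$ to $w^\perp$. Interlacing and a union bound over an $n^{-3}$-net, of size $e^{O(d\log n)}$, prove the claim.

*Step 2: a spread-out distribution of good neurons.* We randomize the ascent of [20]. Let $w_0=0$ and
$$w_{k+1}=w_k+\sqrt h\,v_k,\qquad v_k\sim\mathcal N(0,P_k/N),$$
where $P_k$ projects onto the top $N$ eigenvectors of $H_{kh}(w_k)$. Stop at $kh=q_1$. Given the data, $|w_k|^2=kh+o(1)$ with probability tending to one. The law $\nu$ of the endpoint satisfies
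$$\int|w|^2d\nu\le1,\qquad\int ww^\top d\nu\preceq I/N.\tag{5}$$
Put $q=kh$ and $p_i=|P_kz_i|^2/N$, so that $p_i\le C$. Then
$$\mathbb E[\Lambda_{q+h}(w_{k+1}\cdot z_i)\mid w_k]=\Lambda_{q+h-hp_i}(w_k\cdot z_i).$$
The right side is within $Ch^2$ of $\Lambda_q(w_k\cdot z_i)+\frac h2(p_i-1)\Lambda_q''(w_k\cdot z_i)$. After multiplying by $y_i$ and summing, the first-order term equals $\frac h2\sqrt{nd}\operatorname{tr}(P_kH_q(w_k))/N$.

By contraction, $\|\Lambda_q''(w\cdot z)\|_n^2$ is within $C/\sqrt\psi$ of its expectation, uniformly in $|w|\le2$. Step 1 therefore gives an expected gain of at least $h\sqrt{nd}(\sqrt{\omega(q)}-O(\varepsilon))$ per step. The remainders total $Cnh\le Cd$, which is negligible for large $\psi$. Hence
$$\Big\langle y,\int\Lambda_{q_1}(w\cdot z)\,d\nu\Big\rangle_n\ge\frac{1-O(\varepsilon)}K.\tag{6}$$

*Step 3: equalizing the outputs.* Let $B_Z\subset\mathbb R^n$ be the compact convex set of vectors $(\int\Lambda_{q_1}(w\cdot z_i)d\nu)_i$, over all probability measures satisfying (5). On (3) their coordinates are bounded by $C$. By (5), the support function of $B_Z$ in any unit direction is $N^{-1/2}$-Lipschitz in $Z$.

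Its expectation is the support function of a deterministic convex set $\bar B$ that is invariant under coordinate permutations. Gaussian concentration and a $1/n$-net of directions show that $B_Z$ and $\bar B$ are within Hausdorff distance $C_\psi\sqrt{\log n}$, with probability tending to one.

Move the vector in (6) to its nearest point in $\bar B$, and average over all permutations that preserve $y$. This gives $c_0\mathbf 1+c_1y\in\bar B$ with $|c_0|\le C$ and $c_1\ge(1-O(\varepsilon))/K$. Some element of $B_Z$ is within $C_\psi\sqrt{\log n/n}$ of this point in $\|\cdot\|_n$.

That element is an average of functions $\frac12|w\cdot z+b|$, each a two-neuron network of norm $|w|$. Sampling $\lfloor d/4\rfloor$ of them gives, with positive probability, a network of norm at most $1+o(1)$ and additional error at most $C/\sqrt d$. Subtract $c_0$ and divide by $c_1$. We obtain norm at most $(1+O(\varepsilon))K$ and a residual $r$ with $\|r\|_n\le C_\psi\sqrt{\log n/d}$.

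*Step 4: exact fitting.* Split the sample into blocks of size at most $k=\lceil d^{1/4}\rceil$. Given a nonnegative vector $v$ on a block $I$, put $t=|v|/\sqrt k$. Choose $w=\sum_{i\in I}\alpha_iz_i$ with $w\cdot z_i=v_i+t$ on $I$. By (3) the Gram matrix of the block is at least $d/2$ times the identity, so $|\alpha|\le4|v|/d$ and $|w|\le3|v|/\sqrt d$. For $j\notin I$,
$$|w\cdot z_j|\le4\sqrt k\,|v|d^{-0.4}\le t.$$
Thus $(w\cdot z-t)_+$ equals $v$ on the block and zero on the other examples. Apply this to the positive and negative parts of $r$ in each block. The repair uses $o(d)$ neurons of total norm at most $C_\psi d^{3/8}\|r\|_n=o(1)$. ∎

### A.3 Proof of Lemma 4

Let $f_0$ be the interpolating network and $\pi_\pm$ the class frequencies. For any $p,q\in\mathbb R$, the network $\frac{p+q}2+\frac{p-q}2f_0$ outputs $p$ on positive examples and $q$ on negative ones. By optimality,
$$\frac1n\sum_i\ell(\hat f(x_i),y_i)+\lambda M(\hat f)\le\pi_+\ell(p,1)+\pi_-\ell(q,-1)+\frac{\lambda K'}2|p-q|.$$
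Average over an optimal coupling of $p\sim\nu_+$ and $q\sim\nu_-$. The loss terms cancel. ∎

### A.4 Proof of Lemma 5

*Decomposition.* Subtract from each neuron its projection onto affine functions of $\bar x$. This gives
$$f(x)=c'+g(\bar x)+\beta\cdot\bar x+D(s,\bar x),$$
where $D=f(x)-f(\bar x)$, $|\beta|\le M$, and $g$ is a combination of the functions in Lemma 6. For XOR, neuron $j$ contributes $a_j|w_j|$ times such a function. Lemma 6 implies that, asymptotically,
$$\mathbb E_\sigma\sup_{M\le2K}\big[\langle\sigma,g\rangle_n-W/K\big]\le O(\varepsilon).\tag{7}$$
Here we pass from probability to conditional expectation using that the supremum is at most $C_\psi$ on (3). Condition on backgrounds satisfying (7) and the first two bounds in (3). By translating $\chi$, assume $c'=0$.

*Covering everything except $g$.* Partition the pairs $(f,\chi)$ into cells in which each of the following has diameter at most $\varepsilon$:

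- $\beta$, in Euclidean norm;
- $D$, in the norm $n^{-1}\sum_i\sum_s|D(s,\bar x_i)|$;
- $\chi$, in the uniform norm on $[-\psi,\psi]$.

The first and third requirements need $e^{Cd\log\psi}$ and $C_\psi$ cells. For the second, $D$ is $\tau M\le C\psi^{1/4}$ times a convex combination of signed neuron differences bounded by one. Sampling $C\sqrt\psi$ of these approximates $D$ to the required accuracy. Discretizing each of them needs $e^{Cd\log\psi+C\log n}$ choices, since biases outside $[-n,n]$ give no new differences. So the number of cells is at most
$$\exp\big(Cd\sqrt\psi\log\psi\big).\tag{8}$$

Choose a representative $(\beta^\circ,D^\circ,\chi^\circ)$ in each cell. Since $\|f\|_n\le C\sqrt\psi$ when $c'=0$, at most a fraction $C/\psi$ of the outputs lie outside $[-\psi,\psi]$. Every pair in the cell therefore satisfies $\langle y,\chi(f)\rangle_n-W/K\le X+O(\varepsilon)$, where
$$X=\sup_{(g,W)}\Big[\frac1n\sum_iy_i\chi^\circ\big(g(\bar x_i)+\beta^\circ\cdot\bar x_i+D^\circ(s_i,\bar x_i)\big)-\frac WK\Big].$$
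The supremum runs over all networks with $M\le2K$. Changing one pair $(s_i,y_i)$ changes $X$ by at most $2T/n$. Thus $X>\mathbb EX+\varepsilon$ has probability at most $e^{-c\psi d}$. For large $\psi$, this permits a union bound over (8).

*Proof of (i).* We adapt the one-coordinate proof of the contraction principle [11] to labels that depend on the pattern. Replace the summands of $nX$ one at a time by $\sigma_ig(\bar x_i)$. At step $i$, fix all other variables and collect the other terms, including the penalty, in $\Psi$. Define
$$U_\pm(v)=\sup\big[\Psi\pm\chi^\circ(g(\bar x_i)+\beta^\circ\cdot\bar x_i+v)\big],\qquad V=\mathbb E_{\sigma_i}\sup[\Psi+\sigma_ig(\bar x_i)].$$
Both $U_\pm$ are 1-Lipschitz with oscillation at most $2T$. Taking suprema over two networks,
$$U_+(v)+U_-(v)\le\sup\big[\Psi+\Psi'+|g(\bar x_i)-g'(\bar x_i)|\big]=2V.\tag{9}$$
With probability $1-\delta$, $y_i$ is uniform and independent of $s_i$. In that case (9) bounds the expected supremum by $V$. Otherwise $y_i=y^*(s_i)$. Writing $s^\pm$ for patterns from the two classes and suppressing $\bar x_i$, the expected supremum is then
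$$\tfrac12\mathbb E\big[U_+(D^\circ(s^+))+U_-(D^\circ(s^-))\big]\le V+\mathbb E\big[\min(|\Delta^\circ|,T)\mid\bar x_i\big].\tag{10}$$
Summing over $i$ and using (7),
$$\mathbb EX\le\frac\delta n\sum_i\mathbb E\big[\min(|\Delta^\circ|,T)\mid\bar x_i\big]+O(\varepsilon).$$
Replacing $D^\circ$ by $D$ costs $O(\varepsilon)$. Symmetrization, the cover (8) and Hoeffding's inequality let us replace the empirical average by its expectation, uniformly in $D$. This proves (i).

*Proof of (ii).* We first show that in the XOR model, for $\tau\le1/2$,
$$\mathbb E_z\big|\mathbb E_s\,y^*f\big|\le\tau A/4=\kappa A/K.\tag{11}$$
For one neuron, with $v=w\cdot z+b$,
$$\mathbb E_s\,y^*(\tau u\cdot s+v)_+=\tfrac14\big[(\tau|u_1|-|v|)_+-(\tau|u_2|-|v|)_+\big].$$
Its expected absolute value is at most $\frac\tau4\mathbb E(|u|-|w||G|/\tau)_+$. If $|w|\ge\tau$, the last expectation is at most $|u|^2/2\le1-|w|$. If $|w|\le\tau$, it is at most $1-(|w|/\tau)\mathbb E\min(1,|G|)\le1-|w|$. Summing over neurons gives (11).

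Now take a bounded 1-Lipschitz $\chi$ that equals the identity on $[-L,L]$ and has $|\chi''|\le1/L$. Repeat the proof of (i) for its translates. The functions $U_\pm(v)+v^2/(2L)$ are convex, and $|D^\circ|\le\rho:=8\kappa$. Let $l$ be the chord of $U_+$ on $[-\rho,\rho]$. Convexity and (9) at the two endpoints give
$$U_+\le l+\frac{\rho^2}{2L},\qquad U_-\le2V-l+\frac{\rho^2}{2L}$$
on this interval. The slope of $l$ has absolute value at most one, so the left side of (10) is at most $V+|\mathbb E_sy^*D^\circ|+\rho^2/(2L)$. By (11),
$$\langle y,\chi(f)\rangle_n\le W/K+\delta\kappa A/K+\rho^2/(2L)+O(\varepsilon).$$
When $\|f\|_n\le2$, removing $\chi$ costs $O(1/L)$. Take $L$ large and apply the result to $\pm f$.

*Proof of (iii).* By bounded differences and symmetrization, it suffices to show that
$$\mathbb E\sup_{M\le2K}\big[\langle\sigma,F(f(x),s,y)\rangle_n-W/K\big]\le O(\varepsilon).$$
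Condition on the whole sample and use the same cells, with the translates of $F$ in place of $\chi$. Within a cell, (9) and (7) bound the expectation over $\sigma$ by $O(\varepsilon)$. The same union bound completes the proof. ∎

### A.5 Proofs of the Lower Bounds

If $\|\hat f\|_n=0$, Lemma 4 gives $\hat f=0$ and the claims are immediate. Otherwise put $f=\hat f/\|\hat f\|_n$. Lemmas 3 and 4 and Kantorovich duality give a 1-Lipschitz $\chi$ with $\chi(0)=0$ such that
$$\frac M{(1+\varepsilon)K}\le\langle y,\chi(f)\rangle_n+o(1)\le1+o(1).$$
In particular $M\le(1+2\varepsilon)K$. Clipping $\chi$ at $\pm T$, with $T=1/\varepsilon$, changes the inner product by at most $\varepsilon$. Lemma 5(i) and $M=W+A$ now yield
$$A/K\le\delta\,\mathbb E\min(|\Delta|,T)+O(\varepsilon).\tag{12}$$

*Theorem 1(c).* By (11) and (12),
$$|\mathbb E\Delta|\le\delta\kappa\,\mathbb E|\Delta|+O(\varepsilon).$$
This gives the first inequality in (2), and also $(1-\delta\kappa)\mathbb E\Delta_+\le2\mathbb E\Delta_-+O(\varepsilon)$. Let $p=\operatorname{err}_\gamma(f)$. Then $\mathbb P(\Delta\le\gamma)\le2p$, and $|\Delta|\le\tau M/\sqrt2\le3\kappa$ for small $\varepsilon$. Therefore
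$$(1-\delta\kappa)\gamma(1-2p)\le12\kappa p+O(\varepsilon),$$
which gives the second inequality.

*Theorem 1(d).* In the proof of Lemma 4, take $p$ and $q$ to be the means of $\nu_+$ and $\nu_-$. Jensen's inequality gives $M/K\le|\langle y,f\rangle_n|+O(\varepsilon)$. By Lemma 5(ii), $(1-\delta\kappa)A/K=O(\varepsilon)$. Since $|u_j|^2\le2(1-|w_j|)$, Cauchy–Schwarz gives
$$|f(\tau s,z)-f(0,z)|\le\tau\sum_j|a_j||u_j|\le\tau\sqrt{2MA}=O(\sqrt\varepsilon).$$

*Theorem 2(c).* By Lemma 5(iii),
$$\mathbb E\min(|\Delta|,T)\le\mathbb E\min(|f|,2T)\le\min\{\mathbb E|f|,3\}+O(\varepsilon).\tag{13}$$
Let $Q=f(x+\frac\tau2e_1)-2f(x)+f(x-\frac\tau2e_1)$. Each $\theta_j\cdot x$ is standard normal, so
$$\mathbb E|Q|\le\sum_j|a_j|\,\mathbb E\big(\tfrac\tau2|u_j|-|\theta_j\cdot x+b_j|\big)_+\le\frac{\tau^2}{4\sqrt{2\pi}}\sum_j|a_j|u_j^2\le0.3\,\kappa A/K.$$
As $\tau\to0$, the labels of these three points alternate with probability tending to one. The shifts also change the input law by only $O(\tau)$ in total variation. If the labels alternate and all three margins exceed $\gamma$, then $|Q|>4\gamma$. By Markov's inequality,
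$$1-3\operatorname{err}_\gamma(f)\le\frac{3\kappa A}{40\gamma K}+\varepsilon.$$
Combine this with (12) and (13). In all three cases, decreasing $\varepsilon$ gives the stated bounds. ∎

### A.6 Proofs of the Upper Bounds

For each $\eta>0$ there is a network $f_\eta$ with $|f_\eta|\le1$ and $\mathbb P(f_\eta\ne y^*)\le\eta$. For XOR, take the exact two-neuron network. For stripes, restrict to a bounded interval and replace each jump by a ramp of length proportional to $\eta\tau$. This network has width at most $C_\eta/\tau\le\psi^{1/3}$ and norm at most $C_\eta/\tau^2$.

*Theorems 1(a) and 2(a).* Let $[f]$ denote $f$ clipped to $[-1,1]$. Networks of width $m\ge2$ have pseudodimension $O(md\log m)$ [3]. For $m\le\sqrt\psi$, the empirical means of $([f]-y)^2$ and $([f]-\delta y^*)^2$ are therefore asymptotically within $\eta$ of their expectations, uniformly in $f$. Also,
$$(f-y)^2\ge([f]-y)^2+(f-[f])^2,\qquad\mathbb E([f]-y)^2=1-\delta^2+\mathbb E([f]-\delta y^*)^2.$$
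Compare $\hat f$ with $\delta f_\eta$, whose penalty is at most $C_\eta\tau$. We obtain
$$\mathbb E([\hat f]-\delta y^*)^2+\|\hat f-[\hat f]\|_n^2=O(\eta).$$
Hence $\|\hat f\|_n=\delta+O(\sqrt\eta)$, and the margin error tends to zero with $\eta$.

For the remaining parts we use $\lambda>1/K$. Comparison with the zero network gives $\|\hat f\|_n\le2$ and $M\le K$. Apply Lemma 5(iii) to $\frac12(y-\delta y^*)$ times $v$ clipped at a large constant. The population mean is zero, so
$$\langle y-\delta y^*,\hat f\rangle_n\le4W/K+O(\varepsilon).\tag{14}$$

*Theorem 1(b).* Choose $\alpha\in(0,1)$ with $(1-\alpha)\delta\kappa>1+3\alpha$. Set $\lambda=(1-\alpha)\delta\kappa/K$ and $f^\circ=\alpha\delta y^*$. Then $M(f^\circ)=\alpha\delta K/\kappa$, so
$$\langle y-f^\circ,f^\circ\rangle_n=\lambda M(f^\circ)+o(1).$$
Since $y-f^\circ=(1-\alpha)y+\alpha(y-\delta y^*)$, Lemma 5(ii) and (14) give
$$\langle y-f^\circ,\hat f\rangle_n\le(1+3\alpha)W/K+\lambda A+O(\varepsilon).$$
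Expanding the square loss around $f^\circ$ and using optimality,
$$\tfrac12\|\hat f-f^\circ\|_n^2+(\lambda K-1-3\alpha)W/K\le O(\varepsilon).$$
Lemma 5(iii) now gives $\mathbb E\min(|\hat f-f^\circ|,1)=O(\sqrt\varepsilon)$. Since also $\|\hat f\|_n=\alpha\delta+O(\sqrt\varepsilon)$, the margin error is $O(\sqrt\varepsilon)$. Decreasing $\varepsilon$ proves the claim.

*Theorem 2(b).* Suppose $\delta\kappa\ge5C_\eta/\eta$. Expand the square loss around $\delta y^*$, compare with $\delta f_\eta$, and use (14) with $\lambda=5/K$. Taking the error term in (14) small enough, we get
$$\tfrac12\|\hat f-\delta y^*\|_n^2+M/K\le4\delta^2\eta.$$
By Lemma 5(iii), $\mathbb E\min(|\hat f-\delta y^*|,1)$ is at most an absolute constant times $\delta\sqrt\eta$. For small $\eta$ we have $\|\hat f\|_n\le3\delta/2$, so
$$\operatorname{err}_{1/2}(\hat f)\le\mathbb P\big(|\hat f-\delta y^*|\ge\delta/4\big).$$
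This is at most an absolute constant times $\sqrt\eta$. Choosing $\eta$ in terms of $\varepsilon$ completes the proof. ∎
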